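# A Short Proof of Problem-dependent Regret Bounds for Lexicographic Bandits with Adversarial Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the regret bounds of Xue et al. [2025] for two lexicographic bandit algorithms: CMOB-KB, which knows the corruption budget $C$, and CMOB-UB, which does not. As in that work, rewards are 1-sub-Gaussian with means in $[0,1]$, an upper bound on the trade-off between objectives is known, and the adversary applies bounded corruptions without seeing the current action. We give one short, self-contained proof of both bounds, for the unmodified algorithms and with the original constants. It combines a deterministic count of plays with Markov's inequality. It also sharpens the bound for CMOB-UB: with $K$ arms and $T\ge2$ rounds, the factor $2\log_2T+4KC\ln(T/\delta)$ becomes $\lceil\log_2T\rceil+16KC/\ln(9T)$, and the failure probability drops from $5\delta$ to $3\delta$.

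## 1 Introduction

In a multi-armed bandit problem, an agent repeatedly selects one of $K$ arms and sees only the reward of that arm [Robbins, 1952]. In the lexicographic version, a reward has $M$ coordinates ranked by priority, and the benchmark is an arm $a_*$ whose mean vector $\mu(a_*)$ is lexicographically largest [Hüyük and Tekin, 2021]. Writing $\Delta^i(a)=\mu^i(a_*)-\mu^i(a)$, the regret of the plays $a_1,\dots,a_T$ on objective $i$ is

$$R^i(T)=\sum_{t=1}^T\Delta^i(a_t).$$

Xue et al. [2025] stated gap-dependent bounds on every $R^i(T)$ when an adversary corrupts the rewards by a total amount $C$. Their algorithm for unknown $C$ follows Lykouris et al. [2018]: it runs many instances of arm elimination at geometrically decreasing rates, and slow instances overrule fast ones.

The established analysis of such schemes needs two separate probabilistic arguments in addition to the usual confidence bounds. A martingale inequality of Bernstein type controls the corruption in each slow instance. Another argument, which loses a logarithmic factor, controls how long the fast instances run before being overruled.

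We show that less is needed. Under the assumptions of Xue et al. [2025], restated in Section 3, our contributions are as follows:

- We derive both of their theorems from one deterministic statement: an accurate instance that still holds a bad arm can only increase small counters. No sum over elimination phases is required, and the known-budget theorem is the case of a single instance.
- We replace the two probabilistic arguments by the two signs of one elementary inequality. All slow instances are handled together, and Markov's inequality is the only tail bound used.
- We obtain a better bound for CMOB-UB. When $MK/\delta$ is at most polynomial in $T$, the factor $O((\log T)^2+KC(\log T)^2)$ in their bound becomes $O((\log T)^2+KC)$.

The proceedings version of Xue et al. [2025] contains no proofs, and we have not seen its appendix. Our comparison of methods is therefore with the analyses cited below.

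## 2 Related Work

We discuss the two lines of work on which the proof draws.

### 2.1 Corruption-tolerant Bandits

Lykouris et al. [2018] introduced the corruption model and the multi-instance form of arm elimination [Even-Dar et al., 2006]. We take from them the division into robust and non-robust instances, and the idea of charging the latter to the first robust instance. They also noted that one logarithmic factor can be saved in expectation. The scheme was later extended to reinforcement learning [Lykouris et al., 2021] and Lipschitz bandits [Kang et al., 2023]. For a single objective, Gupta et al. [2019] achieved an additive dependence on $C$ with a different algorithm, which our bound for CMOB-UB does not match. Our Lemma 4 is a standard multiplicative Chernoff bound for adapted sequences, in the spirit of Freedman [1973].

### 2.2 Multi-objective Bandits

Tekin and Turgay [2018] studied two prioritized objectives, and Hüyük and Tekin [2021] allowed any number. Elimination with tolerances that grow with a trade-off parameter is developed in Xue et al. [2024; 2025; 2026a; 2026b]. Our Lemma 1 is the induction for which these tolerances were designed, and we claim no novelty for it. The normalized gap in (7) appears in the uncorrupted setting of Xue et al. [2026a]. Bounding a gap by a confidence width is a textbook device [Slivkins, 2019].

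## 3 Preliminaries

Write $[N]=\{1,\dots,N\}$ and fix $\delta\in(0,1)$. Each round $t\in[T]$ has three steps.

1. Every arm $a$ receives a reward $r_t(a)\in\mathbb R^M$ with mean $\mu(a)\in[0,1]^M$. Conditionally on the past,
$$\mathrm E\big[e^{\theta(r_t^i(a)-\mu^i(a))}\big]\le e^{\theta^2/2}\quad\text{for all }\theta\in\mathbb R,\ i\in[M].\tag{1}$$
2. An adversary who sees $r_t$ and the past replaces $r_t$ by $\tilde r_t$. On every run, the quantities $c_t^i=\max_a|\tilde r_t^i(a)-r_t^i(a)|$ satisfy
$$c_t^i\le1,\qquad\sum_{t=1}^Tc_t^i\le C\quad\text{for all }i\in[M].\tag{2}$$
3. The agent selects $a_t$, using only earlier observations and fresh independent randomness, and observes $\tilde r_t(a_t)$.

The choice of $a_*$ gives $\Delta^1(a)\ge0$ for every $a$, but the other gaps can be negative. The algorithms receive a number $\lambda>0$ such that

$$-\Delta^i(a)\le\lambda\max_{j<i}\Delta^j(a)\quad\text{for all }i\ge2,\ a\in[K].\tag{3}$$

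The smallest such number is the local trade-off $\lambda_0$ of Xue et al. [2025]. The maximum in (3) is nonnegative, so (3) holds for every $\lambda\ge\lambda_0$. Throughout,

$$\Lambda^i=1+\lambda+\dots+\lambda^{i-1},\qquad\alpha_n=4\ln(4MKn/\delta).$$

## 4 Algorithms

This section recalls the algorithms of Xue et al. [2025] and states their guarantees.

Both algorithms are built from *instances*. An instance stores a set $\mathcal A$, initially $[K]$, and an index $s$, initially $1$. For each arm it keeps a counter $n(a)$ of the rewards it has recorded, their average $\hat\mu(a)$, and a width

$$w(a)=\sqrt{\frac{\alpha_{n(a)}}{n(a)}}+\frac b{n(a)},\tag{4}$$

with $w(a)=\infty$ when $n(a)=0$. The constant $b$ depends on the algorithm. A *call* to an instance runs the procedure AELO:

1. If $w(a)>2^{-s}$ for some $a\in\mathcal A$, play an arm of $\mathcal A$ with the smallest counter, record its reward, and stop.
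2. Otherwise run the *filter*. Put $U^i(a)=\hat\mu^i(a)+w(a)$ and $\mathcal A^0=\mathcal A$, and for $i=1,\dots,M$ let
$$\mathcal A^i=\Big\{a\in\mathcal A^{i-1}:U^i(a)\ge\max_{a'\in\mathcal A^{i-1}}U^i(a')-(4\Lambda^i-2)2^{-s}\Big\}.\tag{5}$$
Replace $\mathcal A$ by $\mathcal A^M$, increase $s$ by one, and return to step 1.

A filter never empties the set and widths are positive, so every call with $\mathcal A\ne\emptyset$ ends.

### 4.1 Budget-dependent Method: CMOB-KB

CMOB-KB has $L=1$ instance, with $b=C$, and calls it in every round.

**Theorem 1** (Xue et al. [2025, Theorem 1]). *Assume (1)–(3). With probability at least $1-\delta$, CMOB-KB satisfies, for all $i\in[M]$,*

$$R^i(T)\le\sum_{\Delta^i(a)>0}\left(\frac{128\alpha_T(\Lambda^i)^2}{\Delta^i(a)}+32\Lambda^iC\right).$$

**Remark 1.** The original display omits the parentheses. The abstract and Remark 1 of that paper place both terms inside the sum, as we do.

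### 4.2 Budget-free Method: CMOB-UB

For $T\ge2$, CMOB-UB has $L=\lceil\log_2T\rceil$ instances, with $b=\ln(9MT/\delta)$. We write $\mathcal A_\ell$ and $s_\ell$ for the current set and index of instance $\ell$. In round $t$, the algorithm draws $\ell_t\in[L]$, giving probability $2^{-\ell}$ to each $\ell\ge2$ and the rest to $\ell=1$.

- If $\mathcal A_{\ell_t}\ne\emptyset$, it calls instance $\ell_t$ and then replaces $\mathcal A_\ell$ by $\mathcal A_\ell\cap\mathcal A_{\ell_t}$ for every $\ell<\ell_t$.
- Otherwise it plays a random arm from the first nonempty $\mathcal A_\ell$ with $\ell\ge\ell_t$, and records nothing.

Between rounds we always have $\mathcal A_1\subseteq\dots\subseteq\mathcal A_L$ and $\mathcal A_L\neq\emptyset$.

**Theorem 2.** *Assume (1)–(3) and $T\ge2$. With probability at least $1-3\delta$, CMOB-UB satisfies, for all $i\in[M]$,*

$$R^i(T)\le\sum_{\Delta^i(a)>0}\alpha_T\beta'_T\left(\frac{128(\Lambda^i)^2}{\Delta^i(a)}+16\Lambda^i\right),\qquad\beta'_T=\lceil\log_2T\rceil+\frac{16KC}{\ln(9T)}.\tag{6}$$

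**Remark 2.** This implies Theorem 2 of Xue et al. [2025], which asserts (6) with probability $1-5\delta$ and with $\beta_T=2\log_2T+4KC\ln(T/\delta)$ in place of $\beta'_T$. That assertion is vacuous unless $\delta<1/5$. In that case $\beta'_T\le\beta_T$, because $\lceil\log_2T\rceil\le2\log_2T$ and $16/\ln(9T)<6<4\ln10\le4\ln(T/\delta)$.

## 5 Proofs

We first reduce both theorems to counting plays. Define

$$g(a)=\max_{i\in[M]}\frac{\Delta^i(a)}{\Lambda^i}\in[0,1],\qquad m(a)=\frac{64\alpha_T}{g(a)^2}+\frac{16b}{g(a)}.\tag{7}$$

Call an arm *bad* if $g(a)>0$. Only bad arms add positive regret, and for them $m(a)\ge64\alpha_T\ge2+\ln(K/\delta)$. If $\Delta^i(a)>0$, then $g(a)\ge\Delta^i(a)/\Lambda^i$, so

$$2m(a)\,\Delta^i(a)\le\frac{128\alpha_T(\Lambda^i)^2}{\Delta^i(a)}+32\Lambda^ib.$$

For CMOB-KB we have $b=C$, and for CMOB-UB we have $b\le\alpha_T/2$. **It therefore suffices to show that every bad arm $a$ is played at most $2m(a)$ times by CMOB-KB, and at most $2m(a)\beta'_T$ times by CMOB-UB.**

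### 5.1 Deterministic Bounds

Call an instance *accurate* if, whenever it runs the filter, $|\hat\mu^i(a)-\mu^i(a)|\le w(a)$ for all $a\in\mathcal A$ and $i\in[M]$.

**Lemma 1.** *If an accurate instance runs the filter at index $s$ with $a_*\in\mathcal A$, then $a_*$ survives, and every survivor has $g(a)\le4\cdot2^{-s}$.*

*Proof.* Put $\varepsilon=2^{-s}$. On $\mathcal A$ we have $0\le U^i-\mu^i\le2w\le2\varepsilon$, so $U^i(a_*)-U^i(a)$ is within $2\varepsilon$ of $\Delta^i(a)$.

Suppose inductively that $a_*\in\mathcal A^{i-1}$ and that $\Delta^j\le4\Lambda^j\varepsilon$ on $\mathcal A^{i-1}$ for all $j<i$. Then every $a\in\mathcal A^{i-1}$ has $-\Delta^i(a)\le4(\Lambda^i-1)\varepsilon$. For $i=1$ this says $\Delta^1(a)\ge0$, and for $i\ge2$ it follows from (3) and $\lambda\Lambda^{i-1}=\Lambda^i-1$.

Hence $U^i(a)-U^i(a_*)\le(4\Lambda^i-2)\varepsilon$ on $\mathcal A^{i-1}$, which gives $a_*\in\mathcal A^i$. In the other direction, (5) gives $U^i(a_*)-U^i(a)\le(4\Lambda^i-2)\varepsilon$ for $a\in\mathcal A^i$, so $\Delta^i(a)\le4\Lambda^i\varepsilon$. ∎

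**Lemma 2.** *Suppose instances $\ell,\dots,L$ are accurate. Then $\mathcal A_\ell$ always contains $a_*$. Moreover, if a bad arm $a$ belongs to $\mathcal A_\ell$ at the end of a call to instance $\ell$, then the arm played in that call had counter at most $m(a)$.*

*Proof.* Each instance $j\ge\ell$ maintains the invariant

$$a_*\in\mathcal A_j,\qquad g\le8\cdot2^{-s_j}\ \text{ on }\mathcal A_j.$$

It holds initially, Lemma 1 carries it through filters, and intersection with the set of a higher instance preserves it.

Let $n$ be the counter of the arm played; we may assume $n\ge1$. Some arm in $\mathcal A_\ell$ has width greater than $2^{-s_\ell}$, and its counter lies between $n$ and $T$. By the invariant and (4), $g(a)\le8(\sqrt{\alpha_T/n}+b/n)$. The AM–GM inequality now gives

$$g(a)n\le8\sqrt{\alpha_Tn}+8b\le\frac{g(a)n}2+\frac{32\alpha_T}{g(a)}+8b,$$

which rearranges to $n\le m(a)$. ∎

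Each call increases the counter of the arm it plays. Under the hypothesis of Lemma 2, every bad arm $a$ therefore satisfies:

- **(A)** Calls to instance $\ell$ play $a$ at most $m(a)+1\le2m(a)$ times.
- **(B)** At most $K(m(a)+1)+1$ calls to instance $\ell$ begin with $a\in\mathcal A_\ell$. The final $1$ allows for the call that removes $a$.

### 5.2 Probabilistic Bounds

Suppose $X_t$ is determined by the end of round $t$ and $\mathrm E[e^{X_t}\mid\text{past}]\le1$. Then $\mathrm E[e^{\sum_tX_t}]\le1$, and Markov's inequality gives

$$\Pr\Big(\sum_{t=1}^TX_t>u\Big)\le e^{-u}.\tag{8}$$

**Lemma 3.** *For either algorithm, with probability at least $1-\delta$, every instance whose recorded rewards contain total corruption at most $b$ on each objective is accurate.*

*Proof.* Fix an instance, an arm $a$, an objective $i$ and $n\ge1$. Let $I_t$ indicate that round $t$ supplies one of the first $n$ records of $a$ in this instance. Put $\xi_t=r_t^i(a)-\mu^i(a)$.

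Given the past, $I_t$ is independent of $\xi_t$. By (1), we may apply (8) to $X_t=I_t(\theta\xi_t-\theta^2/2)$ with $\theta=\pm\sqrt{\alpha_n/n}$ and $u=\alpha_n/2$. Since $\sum_tI_t\le n$, this yields

$$\Pr\Big(\Big|\sum_tI_t\xi_t\Big|>\sqrt{n\alpha_n}\Big)\le2e^{-\alpha_n/2}=\frac{\delta^2}{8M^2K^2n^2}.$$

Only $n\ge L$ matters. Indeed, a filter requires $w(a)\le1/2$, hence $n(a)\ge\max\{1,2b\}$, and $\max\{1,2b\}\ge L$ for both algorithms. As $\sum_{n\ge L}n^{-2}\le2/L$, the union bound over these $n$ and the $LKM$ other choices is at most $\delta$. Outside this event, the two terms of (4) cover the noise and the corruption, respectively. ∎

**Lemma 4.** *In CMOB-UB, fix $J\subseteq[L]$ and let $p=\Pr(\ell_t\in J)$. Let $x_t\in[0,1]$ be determined before $\ell_t$ is drawn. Each of the following two inequalities fails with probability at most $e^{-u}$:*

$$\frac p2\sum_tx_t-u\ \le\ \sum_{t:\,\ell_t\in J}x_t\ \le\ 2p\sum_tx_t+u.$$

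*Proof.* Let $B_t$ indicate $\ell_t\in J$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. Averaging over $\ell_t$ alone gives

$$\mathrm E\,e^{B_tx_t}\le1+2px_t\le e^{2px_t},\qquad\mathrm E\,e^{-B_tx_t}\le1-px_t/2\le e^{-px_t/2}.$$

Apply (8) to $X_t=(B_t-2p)x_t$ and to $X_t=(p/2-B_t)x_t$. ∎

### 5.3 Proof of Theorem 1

The only instance records corruption at most $C=b$ on each objective. By Lemma 3, it is accurate with probability at least $1-\delta$. Then (A) gives at most $2m(a)$ plays of each bad arm. ∎

### 5.4 Proof of Theorem 2

Put $\kappa=4C/\ln(9T)$, so that $\beta'_T=L+4K\kappa$. If $\kappa>T$, the required count exceeds $T$ and there is nothing to prove. Otherwise let $\ell_*$ be the least positive integer with $2^{\ell_*}\ge\kappa$, and note that $\ell_*\le L$.

*Rounds with $\ell_t\ge\ell_*$.* Apply the upper bound of Lemma 4 with $J=\{\ell_*,\dots,L\}$, $x_t=c_t^i$ and $u=\ln(M/\delta)$. Here $p\le2^{1-\ell_*}$. With probability at least $1-\delta$, for all $i$,

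$$\sum_{t:\,\ell_t\ge\ell_*}c_t^i\le4C\,2^{-\ell_*}+\ln(M/\delta)\le\ln(9T)+\ln(M/\delta)=b.$$

On this event and that of Lemma 3, instances $\ell_*,\dots,L$ are all accurate. By Lemma 2 their sets are never empty, so each of these rounds is a call. By (A), these rounds contain at most $2m(a)L$ plays of a bad arm $a$.

*Rounds with $\ell_t<\ell_*$.* These occur only if $\ell_*\ge2$, and then $2^{\ell_*}<2\kappa$. The sets are nested and $\mathcal A_{\ell_*}\ne\emptyset$, so the arm played in such a round lies in $\mathcal A_{\ell_*}$, even when $\mathcal A_{\ell_t}$ is empty. Let $x_t$ indicate that $a\in\mathcal A_{\ell_*}$ at the start of round $t$. These rounds then contain at most $\sum_tx_t$ plays of $a$.

Apply the lower bound of Lemma 4 with $J=\{\ell_*\}$ and $u=\ln(K/\delta)$, for each arm. All these bounds hold together with probability at least $1-\delta$. When the two earlier events also hold, (B) gives, for every bad arm,

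$$2^{-\ell_*-1}\sum_tx_t\le K(m(a)+1)+1+\ln(K/\delta)\le2Km(a).$$

Hence $\sum_tx_t\le8K\kappa\,m(a)$.

With probability at least $1-3\delta$, every bad arm is thus played at most $2m(a)(L+4K\kappa)=2m(a)\beta'_T$ times. ∎

## 6 Conclusion and Future Work

We proved both regret theorems of Xue et al. [2025], under their assumptions, from one counting lemma and Markov's inequality. For CMOB-UB, the same subsampling inequality shows that slow instances see little corruption and that they are called often enough. Using it for both purposes also improves the corruption term.

The results still require a known $\lambda$ satisfying (3), and the budget-free bound still multiplies $C$ by inverse gaps. A natural next step is an equally short argument, for a suitable algorithm, that gives an additive dependence on $C$ for every objective.

## References

[Even-Dar et al., 2006] E. Even-Dar, S. Mannor, and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *Journal of Machine Learning Research*, 7:1079–1105, 2006.

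[Freedman, 1973] D. Freedman. Another note on the Borel–Cantelli lemma and the strong law, with the Poisson approximation as a by-product. *Annals of Probability*, 1(6):910–925, 1973.

[Gupta et al., 2019] A. Gupta, T. Koren, and K. Talwar. Better algorithms for stochastic bandits with adversarial corruptions. In *COLT*, pages 1562–1578, 2019.

[Hüyük and Tekin, 2021] A. Hüyük and C. Tekin. Multi-objective multi-armed bandit with lexicographically ordered and satisficing objectives. *Machine Learning*, 110(6):1233–1266, 2021.

[Kang et al., 2023] Y. Kang, C.-J. Hsieh, and T. C. M. Lee. Robust Lipschitz bandits to adversarial corruptions. In *NeurIPS*, pages 10897–10908, 2023.

[Lykouris et al., 2018] T. Lykouris, V. Mirrokni, and R. Paes Leme. Stochastic bandits robust to adversarial corruptions. In *STOC*, pages 114–122, 2018.

[Lykouris et al., 2021] T. Lykouris, M. Simchowitz, A. Slivkins, and W. Sun. Corruption-robust exploration in episodic reinforcement learning. In *COLT*, 2021. arXiv:1911.08689.

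[Robbins, 1952] H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58(5):527–535, 1952.

[Slivkins, 2019] A. Slivkins. Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning*, 12(1–2):1–286, 2019.

[Tekin and Turgay, 2018] C. Tekin and E. Turgay. Multi-objective contextual multi-armed bandit with a dominant objective. *IEEE Transactions on Signal Processing*, 66(14):3799–3813, 2018.

[Xue et al., 2024] B. Xue, J. Cheng, F. Liu, Y. Wang, and Q. Zhang. Multiobjective Lipschitz bandits under lexicographic ordering. In *AAAI*, pages 16238–16246, 2024.

[Xue et al., 2025] B. Xue, X. Lin, Y. Wan, and Q. Zhang. Problem-dependent regret for lexicographic multi-armed bandits with adversarial corruptions. In *IJCAI*, pages 6776–6784, 2025.

[Xue et al., 2026a] B. Xue, Y. Wan, Z. Lu, and Q. Zhang. Beyond the lower bound: Bridging regret minimization and best arm identification in lexicographic bandits. In *AAAI*, 2026. arXiv:2511.05802.

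[Xue et al., 2026b] B. Xue, J. Cheng, H. Jing, H. Li, and S. Qiu. Efficient online lexicographic generalized low-rank matrix bandits. arXiv:2608.04324, 2026.
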